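# Minimax estimation of the stationary density of Hawkes-diffusion systems with an unknown excitation function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study pointwise estimation of the stationary density of $(X,\lambda)$, where $X$ is a diffusion whose jumps are driven by a Hawkes process with intensity $\lambda$. The excitation function is an unknown decreasing function of smoothness $s\ge4$ with an exponential tail, so $\lambda$ is unobserved and in general not Markov. We determine the minimax rate for the density of $\lambda$ at a level $y^*$. It is governed by $\gamma=\xi/\beta+\lfloor (y^*-\xi)/\alpha\rfloor$, where $\xi$ is the baseline, $\alpha$ the jump of the intensity and $\beta$ the decay rate. The minimax squared risk is of order $T^{-2(s+\gamma-1)/(2s+1)}$ if $\gamma<3/2$, of order $\log T/T$ if $\gamma=3/2$, and of order $1/T$ if $\gamma>3/2$. With a known intensity the risk is always $O(1/T)$. One plug-in estimator attains all three rates from a single path, without knowledge of $\gamma$. For $\gamma<3/2$ the same rate is minimax for the joint density. The proofs rest on an integration by parts in the last inter-arrival times under the Palm measure.

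## 1 Introduction

We consider the Hawkes-diffusion system

$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t+a(X_{t-})\,dN_t,\qquad \lambda_t=\xi+\int_{(-\infty,t)}h(t-u)\,dN_u. \tag{1}$$

Here $N$ is a stationary linear Hawkes process with intensity $\lambda$, baseline $\xi$ and excitation function $h$, and $W$ is an independent Brownian motion. In neuroscience, $X$ models a membrane potential and $N$ the incoming spikes. The potential and the spikes can be recorded. The firing rate $\lambda$ has to be reconstructed from them.

We estimate the stationary density $\pi(y^*)$ of $\lambda$, and the stationary density $\pi(x^*,y^*)$ of $(X,\lambda)$, from a path of $(X,N)$ on $[0,T]$. Our aim is to find exactly how much accuracy is lost because $\lambda$ is not observed.

**Related works.** The problem was introduced by Amorino, Dion-Blanc, Gloter and Lemler [1] for $h(t)=\alpha e^{-\beta t}$. In that case $(X,\lambda)$ is an ergodic Markov process [6]. They assume that the joint density exists and is Hölder. For known $\lambda$ and $y^*>\xi$, they obtain the squared risk $T^{-1+\varepsilon}$ for $\pi(y^*)$ and a nonparametric rate for $\pi(x^*,y^*)$. For unknown $\lambda$, they estimate $(\xi,\alpha,\beta)$ on an independent sample, insert the reconstructed intensity in the kernel estimator, and obtain a slower rate. They leave open whether the loss is necessary, and they explain why the usual lower bound constructions, such as that of [5], are hard to carry out. The plug-in kernel estimator below is theirs, and so is the idea of isolating the last jump.

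The fast rate for known $\lambda$ is related to Rice's formula for piecewise deterministic processes [4], which was used for estimation in [10]. Least squares estimators of $h$ are studied in [11, 17]. Duverger and Rousseau [8] develop an efficiency theory for smooth functionals of $(\xi,h)$, and [14] gives minimax results for the branching ratio under long memory.

Root-$n$ plug-in estimation of a density is known for linear processes and regression models [19, 20]; see [3] for the general plug-in principle. For Poisson shot noise with exponential response, it is classical that $\xi/\beta$ controls the smoothness of the density [18]. The form of our exponent is that of a homogeneous linear functional in white noise [7]. We know of no published rate for the density of the intensity when $h$ is nonparametric.

**Our contribution.** We let $h$ range over a class of decreasing functions of smoothness $s\ge4$ with $h(t)\asymp e^{-\beta t}$. Put $\alpha=h(0)$, take $y^*>\xi$ outside $\xi+\alpha\mathbb N$, and set

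$$\gamma=\frac{\xi}{\beta}+\Big\lfloor\frac{y^*-\xi}{\alpha}\Big\rfloor .$$

We prove that

$$\inf_{\check\pi}\ \sup_{(\xi,h)}\ \mathbb E\big[(\check\pi-\pi(y^*))^2\big]\ \asymp\
\begin{cases}
T^{-\frac{2(s+\gamma-1)}{2s+1}},&\gamma<3/2,\\
T^{-1}\log T,&\gamma=3/2,\\
T^{-1},&\gamma>3/2.
\end{cases} \tag{2}$$

When $\lambda$ is known, the risk is $O(1/T)$ for every $\gamma$. An unknown intensity therefore destroys the parametric rate if and only if $\gamma\le3/2$. This happens in two situations:

- $\xi<y^*<\xi+\alpha$ and $\xi/\beta\le3/2$;
- $\xi+\alpha<y^*<\xi+2\alpha$ and $\xi/\beta\le1/2$.

For $\gamma<1$ the rate is even slower than the usual rate $T^{-2s/(2s+1)}$ for a value of $h$.

For $\gamma<3/2$, we show that the first line of (2) is also the minimax rate for $\pi(x^*,y^*)$, whether or not $b,\sigma,a$ are known. For $\gamma\ge3/2$, we estimate $\pi(x^*,y^*)$ with risk $T^{-1+\varepsilon}$. The existence and smoothness of the densities are proved, and no second sample is needed.

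**Outline of the paper.** Section 2 gives the assumptions. Sections 3 and 4 treat the known and the unknown intensity. Section 5 develops the probabilistic tools. The main results are proved in Section 6 and the technical lemmas in Section 7.

## 2 Model and assumptions

Fix $x^*\in\mathbb R$, $y^*>0$, $s\ge4$, $\kappa>0$, $L>2$ and an integer $k\ge0$. Put $\gamma=\kappa+k$. We write $\|\cdot\|_{C^s}$ for the Hölder norm on $[0,\infty)$, which is the usual $C^s$ norm when $s$ is an integer.

**Definition 2.1.** The class $\Theta=\Theta(s,\kappa,k,L)$ consists of the pairs $\theta=(\xi,h)$ that satisfy the following conditions for some $\beta\in[1/L,L]$, with $\alpha=h(0)$:

1. $\|e^{\beta\,\cdot}h\|_{C^s}\le L$, $\ -h'(t)\ge e^{-\beta t}/L$ for all $t$, and $\int h\le1-1/L$;
2. $\xi\ge\kappa\beta$;
3. $k\alpha+1/L\le y^*-\xi\le(k+1)\alpha-1/L$.

Consider any exponential model with $0<\alpha<\beta$, and any $y^*>\xi$ outside $\xi+\alpha\mathbb N$. This model belongs to $\Theta$ for $\kappa=\xi/\beta$, $k=\lfloor(y^*-\xi)/\alpha\rfloor$ and all large $L$.

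**Assumption 2.2.** The functions $b,\sigma,a$ are smooth, with bounded derivatives of every order $\ge1$. The functions $\sigma$, $1/\sigma$ and $a$ are bounded. Moreover $\sup(2b'+\sigma'^2)<0$ and $-1<\inf a'\le\sup a'\le0$.

This assumption is in force throughout. It is stronger than the one in [1], but it covers the model simulated there. It plays no role in the upper bounds for $\pi(y^*)$.

Constants $c,C>0$ are uniform over $\Theta$ and may change from line to line. The horizon $T$ is always large enough. Definition 2.1 gives

$$h(t)\asymp-h'(t)\asymp e^{-\beta t},\qquad |h^{(j)}|\le Ch\quad(j\le4). \tag{3}$$

The jumps are bounded and the map $x\mapsto x+a(x)$ is 1-Lipschitz. Itô's formula between jumps therefore gives, for two solutions $X,\bar X$ driven by the same noise,

$$\mathbb E[|X_t-\bar X_t|^2\mid N]\le e^{-c(t-v)}\,\mathbb E[|X_v-\bar X_v|^2\mid N],\qquad v\le t. \tag{4}$$

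For a solution started from $0$, it also gives

$$\mathbb E[|X_t|^p\mid N]^{1/p}\le C_p\Big(1+\int_{(-\infty,t]}e^{-c_p(t-u)}dN_u\Big). \tag{5}$$

Sending the starting time to $-\infty$ defines the stationary solution, which satisfies (5). We always work with this solution. We write

$$S_t=\lambda_t-\xi,\qquad z=y^*-\xi,\qquad I=\Big(z-\frac1{2L},\,z+\frac1{2L}\Big),\qquad m=\mathbb E\lambda_0=\frac{\xi}{1-\int h}.$$

**Proposition 2.3.** The law of $(X_0,\lambda_0)$ has a density. It has a version that is continuous on $\mathbb R\times(\xi+I)$. On $\xi+I$, the functions $\pi(\cdot)$ and $\pi(x,\cdot)$ and their weak derivatives up to order three are bounded by $C$.

The values $\pi(y^*)$ and $\pi(x^*,y^*)$ refer to the continuous versions.

## 3 Estimator of the stationary density for a known intensity

Fix an integer $M\ge s+1$ and a kernel $K\in C_c^\infty((0,1))$ with $\int K=1$ and $\int v^jK(v)\,dv=0$ for $1\le j\le M$. Write $K_\eta=\eta^{-1}K(\cdot/\eta)$ and set

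$$\eta=T^{-1/6},\qquad \eta_1=T^{-1/(2M)},\qquad R=(\log T)^2,\qquad \varphi=K_\eta(z-\cdot).$$

We treat the two targets together, with the following notation.

| case | target $\pi^*$ | function $f$ | $\varepsilon_T$ |
|---|---|---|---|
| marginal | $\pi(y^*)$ | $1$ | $T^{-1/2}$ |
| joint | $\pi(x^*,y^*)$ | $K_{\eta_1}(x^*-\cdot)$ | $T^{-1/2+1/M}$ |

If $\lambda$ is known, we use the kernel estimator

$$\widehat\pi=\frac1{T-R}\int_R^Tf(X_t)\,K_\eta(y^*-\lambda_t)\,dt .$$

**Proposition 3.1.** In both cases, $\sup_\Theta\mathbb E[(\widehat\pi-\pi^*)^2]\le C\varepsilon_T^2$.

## 4 Estimator of the stationary density for an unknown intensity

### 4.1 Plug-in kernel estimator

For $\vartheta=(\mu,g)\in\mathbb R\times(L^1\cap L^2)(\mathbb R_+)$, let

$$\Delta_t^\vartheta=\mu+\int_{(-\infty,t)}g(t-u)\,dN_u .$$

Thus $\lambda=\Delta^\theta$. The estimator is built in three steps.

*Least squares.* Divide $[0,R]$ into $\lceil RT^{1/7}\rceil$ equal intervals. Let $\mathcal V$ be the space of pairs $(\mu,g)$ such that $g$ is a polynomial of degree at most three on each interval and vanishes beyond $R$. Give $\mathcal V$ the Euclidean norm $|\vartheta|^2=\mu^2+\|g\|_2^2$. Define $Z_t\in\mathcal V$ by $\langle Z_t,\vartheta\rangle=\Delta_t^\vartheta$; this vector is observed for $t\in[R,T]$. Put

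$$\widehat\Gamma=\frac1{T-R}\int_R^TZ_tZ_t^\top dt,\qquad \widetilde\theta=(\widetilde\xi,\widetilde h)=\widehat\Gamma^{-1}\frac1{T-R}\int_R^TZ_t\,dN_t .$$

If the least eigenvalue of $\widehat\Gamma$ is below $R^{-2}$, set $\widetilde\theta=0$ instead.

*Smoothing.* Let $\delta=T^{-1/(2s+1)}$ and $\mathcal Kg(t)=\int K(v)g(t+\delta v)\,dv$. Set $\widehat\theta=(\widetilde\xi,\mathcal K\widetilde h)$.

*Plug-in.* For any $\bar\theta=(\bar\xi,\bar h)$, define

$$\widehat\pi[\bar\theta]=\frac1{T-R}\int_R^Tf(X_t)\,K_\eta\Big(y^*-\bar\xi-\int_{[t-R,t)}\bar h(t-u)\,dN_u\Big)dt .$$

Our estimator is $\widetilde\pi=\widehat\pi[\widehat\theta]$. It does not use $\kappa$, $k$, $L$, $\beta$ or the coefficients of $X$.

### 4.2 Rates of convergence

For $\bar\gamma>0$, let

$$\psi_T(\bar\gamma)^2=\frac1T\int_\delta^1v^{2\bar\gamma-4}\,dv .$$

Then $\psi_T(\gamma)^2$ has the order displayed in (2).

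**Theorem 4.1.** In both cases,
$$\sup_{\theta\in\Theta}\mathbb E_\theta[(\widetilde\pi-\pi^*)^2]\le C\big(\psi_T(\gamma)^2+\varepsilon_T^2\big).$$

**Theorem 4.2.** Suppose that $\Theta(s,\kappa,k,L/2)$ contains an exponential model $(\xi,\alpha e^{-\beta\cdot})$ with $\xi=\kappa\beta$. In the marginal case for every $\gamma$, and in the joint case for $\gamma<3/2$,
$$\inf_{\check\pi}\sup_{\theta\in\Theta}\mathbb E_\theta[(\check\pi-\pi^*)^2]\ge c\,\psi_T(\gamma)^2 .$$
The infimum is over all estimators based on $(X,N)$ on $[0,T]$. They may depend on $b,\sigma,a$.

In the marginal case, $\varepsilon_T\le C\psi_T(\gamma)$. In the joint case with $\gamma<3/2$, we have $\varepsilon_T=o(\psi_T(\gamma))$ as soon as $M>(2s+1)/(3/2-\gamma)$. This gives the following.

**Corollary 4.3.** In the cases covered by Theorem 4.2, the minimax risk is of exact order $\psi_T(\gamma)^2$, and $\widetilde\pi$ attains it for $M$ large enough.

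### 4.3 Comments

**On the threshold.** A silence of length $r$ has probability of order $e^{-\xi r}$, and it leaves an excitation of order $e^{-\beta r}$. So the excitation due to the remote past has a density of order $w^{\kappa-1}$ near $w=0$, where $\kappa=\xi/\beta$.

If $k=0$, the level $y^*$ is reached by a single jump of age $t_*=h^{-1}(z)$ that follows a long silence. The sensitivity of $\pi(y^*)$ to $h(t)$ then behaves like the derivative of $(t-t_*)_+^{\kappa-1}$. This is square integrable near $t_*$ exactly when $\kappa>3/2$. If $k=1$, one more jump is needed, and it supplies one more integration. Theorem 5.5 makes this picture rigorous.

**On the assumptions.** We impose no global Hölder condition on $\pi$. In the exponential model, $\pi(y)$ is proportional to $(y-\xi)^{\kappa-1}e^{(y-\xi)/\beta}$ on $(\xi,\xi+\alpha)$, so such a condition would fail for $\kappa\le1$.

**On what is not covered.** For $\gamma\le3/2$, the alternatives in Theorem 4.2 converge to an exponential model but are not exponential. The theorem therefore gives no lower bound within the three-parameter family. We do not treat $s<4$ or levels in $\xi+\alpha\mathbb N$. For the joint density with $\gamma\ge3/2$, we prove only the upper bound $T^{-1+2/M}$.

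## 5 Probabilistic results

We write $\|\cdot\|_{(p)}$ for the norm of $L^p(\mathbb P)$. The notation $Y\prec y_T$ means that $\|Y\|_{(p)}\le C_{p,\epsilon}T^\epsilon y_T$ for all $p$ and all $\epsilon>0$. This relation is stable under products and under maxima of polynomially many terms. A quantity is *negligible* if it is $\prec T^{-p}$ for every $p$.

### 5.1 Clusters

By [13], $N$ is a superposition of independent branching clusters, born at the points of a Poisson process of rate $\xi$. The size $n$ of a cluster has an exponential moment, uniformly on $\Theta$. So does its duration $D$, because $\mathbb Ee^{cD}\le\sum_j(\int e^{ct}h(t)dt)^j\le C$ for small $c$. It follows that all moments of $N([0,1])$ are bounded.

**Lemma 5.1.** For integers $0\le j\le T$, let $F_j$ be a function of $N$ and of the increments of $W$ on $[j-2R,j+2R]$. Suppose that $|F_j|\le A\,(1+N([j-2R,j+2R]))^2$. Then $T^{-1}\sum_j(F_j-\mathbb EF_j)\prec AT^{-1/2}$.

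To apply this lemma we truncate. Let $S_t^R=\int_{[t-R,t)}h(t-u)\,dN_u$, and let $X_t^R$ be the value at time $t$ of the solution started from $0$ at time $t-R$. By (3) and (4), both $S_t-S^R_t$ and $f(X_t)-f(X^R_t)$ are negligible.

Between jumps of $N$, the process $S$ decreases at speed at least $cS$. Hence, for $F$ supported in $I$,

$$\int_j^{j+1}|F(S_t)|\,dt\le C\|F\|_1\big(1+N([j,j+1])\big). \tag{6}$$

The same bound holds for $S^R$.

Let $\|\vartheta\|_*^2=\mathbb E(\Delta_0^\vartheta)^2$. We claim that

$$\|\vartheta\|_*^2\asymp\Big(\mu+m\int g\Big)^2+\|g\|_2^2,\qquad \mathbb E[\lambda_0(\Delta_0^\vartheta)^2]\le C\|\vartheta\|_*^2 . \tag{7}$$

The first relation holds because the spectral density of $N$ is proportional to $m|1-\mathcal Fh|^{-2}$, where $\mathcal F$ is the Fourier transform [12]. This density is bounded above and below.

For the second, let $Y^g_r=\sum_{d<r}g(r-d)$, where $d$ runs over a cluster born at time $0$. The joint cumulant of $(\lambda_0,\Delta_0^\vartheta,\Delta_0^\vartheta)$ equals $\xi\int\mathbb E[Y_r^h(Y_r^g)^2]dr$. This is at most $\xi L\,\mathbb E[n^3]\|g\|_2^2$, which proves the claim.

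### 5.2 Palm formulas and regular weights

We encode the past of $N$ at time $0$ by its sequence of gaps $u=(u_1,u_2,\dots)$. The ages of the past jumps are $t_i=u_1+\dots+t_i$. Put $S(u)=\sum_ih(t_i)$ and $S'(u)=\sum_ih'(t_i)$. We allow zero gaps in these formulas.

Let $\mathbb P^0$ be the Palm law of the sequence $\omega$ of gaps that precede a typical jump. It is invariant under the shift. Put $d_0=0$, $d_i=\omega_1+\dots+\omega_i$, and

$$H(r)=\sum_{i\ge0}h(r+d_i),\qquad e_1(r)=e^{-\xi r-\int_0^rH},\qquad e_2(t,r)=(\xi+H(r-t))\,e^{-\int_0^th}\,e_1(r).$$

Given $\omega$, the waiting time to the next jump has survival function $e_1$. Papangelou's formula and the Palm inversion formula [2, Chapter 1] therefore give

$$m\,\mathbb E^0F(\omega)=\mathbb E[\lambda_0F(u)], \tag{8}$$

$$\mathbb EF(u)=m\,\mathbb E^0\int_0^\infty F(r,\omega)e_1(r)\,dr=m\,\mathbb E^0\iint_{0<t<r}F(t,r-t,\omega)\,e_2(t,r)\,dt\,dr. \tag{9}$$

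The last equality follows by integrating out $\omega_1$ and using shift invariance. In the last expression, $t$ and $r$ are the ages of the two most recent jumps.

The letter $Q$ denotes a function of $\omega$ with $Q\ge1$ and $\mathbb E^0Q^p\le C_p$ for all $p$. It may change from line to line. By (8), $\sum_ie^{-cd_i}\le Q$. Hence

$$ce^{-\beta r}\le H(r)\le Qe^{-\beta r},\qquad -H'\asymp H,\qquad|H^{(j)}|\le CH\quad(j\le4). \tag{10}$$

**Definition 5.2.** A function $U(u)$ is a *regular weight* if, on $\{S<y^*+1\}$, it is $C^3$ in $(u_1,\dots,u_4)$ and its derivatives of orders $0$ to $3$ in these variables are bounded by $Q(u_5,u_6,\dots)$.

**Lemma 5.3.** If $U$ is a regular weight, then $\mathbb E[U;S\in d\zeta]$ has a density $p_U$. On $I$, this density and its weak derivatives up to order three are bounded by $C$. It is also bounded by $C$ on $I-\alpha$.

**Lemma 5.4.** Given $u$, the variable $X_0$ has a density $q(x\mid u)$, with the following properties.

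1. For each $j$, $\partial_x^jq(x\mid\cdot)$ is a regular weight, uniformly in $x$.
2. For each $x$, each compact $\mathcal T\subset(0,\infty)$ and $\mathbb P^0$-almost every $\omega$, both $q(x\mid t,r-t,\omega)$ and $q(x\mid0,t,r-t,\omega)$ are bounded away from zero over $t\in\mathcal T$, $r>t$.

In the rest of this section and in Section 6, $U(u)=\mathbb E[f(X_0)\mid u]$. This is a regular weight, uniformly in $T$. In the marginal case $U=1$. In the joint case, Taylor's formula gives

$$|U-q(x^*\mid\cdot)|\le Q\eta_1^M=QT^{-1/2}\quad\text{on }\{S<y^*+1\}. \tag{11}$$

### 5.3 Sensitivity to the excitation function

Let $\vartheta=(\mu,g)$, where $g$ is $C^1$ and $g,g'$ decay exponentially. The first-order effect on the estimator of replacing $\theta$ by $\theta+\vartheta$ is the deterministic linear functional

$$\mathcal L(\vartheta)=\mathbb E\big[U\,\Delta_0^\vartheta\,\varphi'(S)\big].$$

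We reduce it to integrals along curves. Put $G(r)=\mu+\sum_{i\ge0}g(r+d_i)$.

Take $(l,j)\in\{(1,0),(2,0),(1,1)\}$ and a positive $\zeta\in I-j\alpha$. The curve

$$\{(t,r):0<t<r,\ \ l\,h(t)+H(r)=\zeta\}$$

is the graph of a decreasing function $t=\tau(r)$ over an interval $(r_-,r_+)$, which may be empty. On the curve, $1/(2L)\le\zeta\le Qe^{-\beta t}$. By (3), (10) and implicit differentiation,

$$\frac1{|h'(\tau)|}\le Q,\qquad|\tau'|\ge\frac{e^{-\beta r}}Q,\qquad|\tau'|+|\tau''|+|\tau'''|\le Qe^{-\beta r}. \tag{12}$$

If $\zeta>l\alpha$, then $H(r)\ge1/(2L)$ on the curve. Therefore

$$\zeta>l\alpha\quad\Longrightarrow\quad e^{\beta r}\le Q\ \text{ on }(r_-,r_+). \tag{13}$$

**Theorem 5.5.** The functional $\mathcal L$ is a sum of a bounded number of terms $\mathbb E^0\int\varphi(\zeta+j\alpha)\,\Lambda\,d\zeta$. Each $\Lambda$ is an integral along one of the above curves, of one of the types

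$$\text{(A)}\ \int_{r_-}^{r_+}G(r)V(r)\,dr,\qquad\text{(B)}\ \int_{r_-}^{r_+}g(\tau(r))V(r)\,dr,\qquad\text{(C)}\ \int_{r_-}^{r_+}g'(\tau(r))V(r)\,dr .$$

The function $V$ does not depend on $\vartheta$ and satisfies $|V|+|V'|\le Qe_1$. Type (C) occurs only if $k=0$. For this type, $r_+=\infty$, $V(r_-)=0$ and $|V''|\le Qe_1$.

*Proof.* Put $\mathcal U(t,r)=U(t,r-t,\omega)e_2(t,r)$. Where $h(t)+H(r)\in I$, its derivatives of order at most two are bounded by $Qe_1(r)$.

If $k=0$, let $\chi=\chi(r-t)$ be a smooth cutoff that vanishes near $0$ and equals $1$ on $[1,\infty)$. If $k\ge1$, let $\chi=0$. All double integrals below are over $0<t<r$. By (9),

$$\mathcal L(\vartheta)=m\,\mathbb E^0\iint\varphi'(h(t)+H(r))\,\big[g(t)\chi+g(t)(1-\chi)+G(r)\big]\,\mathcal U\,dt\,dr .$$

We integrate the first and third summands by parts in $t$, and the second in $r$. The first has no boundary term, since $\chi(0)=0$ and since $\varphi(\alpha+H)=0$ when $k=0$. The second has none at $r=\infty$, since $(1-\chi)\varphi(h(t)+H(r))$ vanishes for large $r$. We obtain $\mathcal L=m\,\mathbb E^0(L_1+\dots+L_5)$, where

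$$L_1=-\iint\varphi(h(t)+H(r))\,\partial_t\Big(\frac{g\chi\,\mathcal U}{h'}\Big),\qquad L_2=-\iint\varphi(h(t)+H(r))\,g(t)\,\partial_r\Big(\frac{(1-\chi)\mathcal U}{H'}\Big),$$

$$L_3=-\iint\varphi(h(t)+H(r))\,G(r)\,\partial_t\Big(\frac{\mathcal U}{h'}\Big),$$

$$L_4=\int_0^\infty\varphi(h(r)+H(r))\Big[\frac{G(r)}{h'(r)}-\frac{g(r)}{H'(r)}\Big]\mathcal U(r,r)\,dr,\qquad L_5=\int_0^\infty\varphi(\alpha+H(r))\frac{G(r)\,\mathcal U(0,r)}{|h'(0)|}\,dr .$$

The boundary terms $L_4$ and $L_5$ contain the factor $e_1(r)$, so the last equality of (9) applies to them. Under $\mathbb E^0$, we may replace them by

$$\widetilde L_4=\iint\varphi(2h(t)+H(r))\Big[\frac{g(t)+G(r)}{h'(t)}-\frac{g(t)}{h'(t)+H'(r)}\Big]U(t,0,r-t,\omega)\,(\xi+\alpha+H(r-t))\,e^{-\int_0^th}\,e_2,$$

$$\widetilde L_5=\iint\varphi(\alpha+h(t)+H(r))\,[g(t)+G(r)]\,U(0,t,r-t,\omega)\,\frac{\xi+h(t)+H(r)}{|h'(0)|}\,e_2 .$$

Note that $\widetilde L_5=0$ if $k=0$.

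In each double integral, replace the variable $t$ by $\zeta=l\,h(t)+H(r)$. The Jacobian is $1/(l|h'(\tau)|)$. The bounds on $V$ then follow from (10) and (12). For $L_2$ we also need $1/|H'|\le Q$ on the support of the integrand. If $k=0$, this holds because $r\le t+1$ there. If $k\ge1$, it holds by (13).

Only $L_1$ contains $g'$, and $L_1=0$ unless $k=0$. In that case $\zeta<\alpha$, so $r_+=\infty$ and $\tau(r_-)=r_-$. The factor $\chi$ makes $V$ vanish near $r_-$. ∎

## 6 Proof of main results

### 6.1 Proof of Proposition 2.3

By (9) and $H'<0$, the variable $S$ has a density. Together with Lemma 5.4, this shows that $(X_0,\lambda_0)$ has a density. For $\zeta\in I$, we have $\pi(\xi+\zeta)=p_1(\zeta)$ and $\pi(x,\xi+\zeta)=p_{q(x\mid\cdot)}(\zeta)$. Lemma 5.3 gives the stated bounds. Applied to $(q(x\mid\cdot)-q(x'\mid\cdot))/|x-x'|$, it also gives Lipschitz continuity in $x$. ∎

### 6.2 Proof of Proposition 3.1

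We have $\mathbb E\widehat\pi=\mathbb E[U\varphi(S)]$. By Proposition 2.3, (9) and (11), the bias is $O(\eta^3+T^{-1/2})=O(T^{-1/2})$.

In the joint case, truncation, (6) and Lemma 5.1 give $\widehat\pi-\mathbb E\widehat\pi\prec\eta_1^{-1}T^{-1/2}$. This is enough.

In the marginal case we use the Poincaré inequality [16]. For a Poisson process $\mathcal P$ with intensity measure $\varrho$ and a square integrable functional $F$, it states that
$$\operatorname{Var}F(\mathcal P)\le\int\mathbb E\big[(F(\mathcal P\cup\{x\})-F(\mathcal P))^2\big]\varrho(dx).$$
We apply it to the Poisson process of clusters.

Let $\Xi_j$ be the integral of $\varphi(S_t)$ over $[j,j+1]\cap[R,T]$. Add a fixed cluster with birth time $v$, size $n$ and duration $D$, and let $\Xi_j^+$ be the new value. Then $\Xi_j^+=\Xi_j$ if $j+1<v$. In all cases, $\|\Xi_j^+-\Xi_j\|_{(3)}\le Cn$ by (6).

Suppose that $j>v+D$. On $[j,j+1]$, the process $S$ becomes $S+Y$, where $Y$ is deterministic, positive and decreasing, and
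$$|Y|+|Y'|+|Y''|\le\epsilon_j:=Cne^{-\beta(j-v-D)}.$$
Let $\Psi(x)=\int_{-\infty}^x\varphi$. On an interval without jumps,

$$\int\varphi(S_t)\,dt=\Big[\frac{\Psi(S_t)}{S'_t}\Big]+\int\Psi(S_t)\frac{S''_t}{(S'_t)^2}\,dt .$$

The function $\Psi$ is bounded and vanishes below $1/(2L)$. Above that level, the factors $1/S'$ and $S''/(S')^2$ are bounded, and adding $Y$ changes them by at most $C\epsilon_j$.

Next, $\|\Psi'\|_1\le C$, and the density of $S$ is bounded on $I$ and on $I-\alpha$. Hence, for $i=0,1$,

$$\mathbb E\big[(1+\lambda_t)\,|\Psi(S_t+i\alpha+Y_t)-\Psi(S_t+i\alpha)|\big]\le C\epsilon_j .$$

We sum the boundary terms over the jumps of $N$ by means of the compensator $\lambda_tdt$. This yields $\|\Xi_j^+-\Xi_j\|_{(1)}\le C\epsilon_j$. Interpolating between $L^1$ and $L^3$, we get for all $j$

$$\|\Xi_j^+-\Xi_j\|_{(2)}\le Cn\,e^{-\beta(j-v-D)_+/4}\,\mathbf 1_{j\ge v-1}.$$

The sum of this bound over $j$ and its integral over $v$ are both at most $Cn(1+D)$. So $\operatorname{Var}(\sum_j\Xi_j)\le CT\,\mathbb E[n^2(1+D)^2]\le CT$. ∎

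### 6.3 Proof of Theorem 4.1

We need two lemmas, which are proved in Section 7. Note that $T^{-1/2}=\delta^{s+1/2}$ and $\delta^s\le T^{-4/9}$.

**Lemma 6.1.** Write $(\mu,g)=\widehat\theta-\theta$ and $g^\circ=\mathcal Kh-h$.

1. If $\ell$ is a deterministic linear functional with $|\ell|\le A\|\cdot\|_*$, then $\|\ell(\mu,g)-\ell(0,g^\circ)\|_{(2)}\le CAT^{-1/2}$.
2. For all $t$, $\ |\int_t^\infty g^\circ|\le C\delta^{s+1}e^{-\beta t}$.
3. For all $t$, $\ \|g(t)\|_{(2)}\le C\delta^s$ and $\|g'(t)\|_{(2)}\le C\delta^{s-1}$.
4. $|\mu|+\sup|g|\prec\delta^s$.

**Lemma 6.2.** Let $\vartheta=(\mu,g)$, which may depend on the data, satisfy $|\mu|+\sup|g|\prec T^{-4/9}$ and $|g|\le h$ on $[R,\infty)$. Then
$$\widehat\pi[\theta+\vartheta]-\widehat\pi-\mathcal L(\vartheta)\prec\|f\|_\infty T^{-5/9}.$$

By these lemmas and Proposition 3.1, it remains to prove that $\|\mathcal L(\mu,g)\|_{(2)}\le C\psi_T(\gamma)$ for $(\mu,g)=\widehat\theta-\theta$. We bound each term of Theorem 5.5. Since $\|\varphi\|_1\le C$, we may fix $\zeta$. We shall use that $\psi_T$ is decreasing and that

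$$T^{-1/2}+\delta^{s+\bar\gamma-1}\le C\psi_T(\bar\gamma).$$

**Type (A).** Let $\ell(\vartheta)=\mathbb E^0\int GV$. By Cauchy–Schwarz and (9),

$$|\ell(\vartheta)|^2\le\mathbb E^0\int_0^\infty G^2e_1\ \cdot\ \mathbb E^0\int_0^\infty Q^2e_1\le C\|\vartheta\|_*^2 .$$

For $\vartheta=(0,g^\circ)$, Lemma 6.1(2) shows that $G$ has a primitive bounded by $Q\delta^{s+1}$. An integration by parts then gives $|\ell(0,g^\circ)|\le C\delta^{s+1}$. By Lemma 6.1(1), this type contributes $O(T^{-1/2})$.

For the other two types we also fix $\omega$. By Minkowski's inequality, a bound $Q\psi_T(\gamma)$ is enough.

**A one-dimensional estimate.** Let $r_\delta=\beta^{-1}\log(1/\delta)$. Suppose that $|\bar V|+|\bar V'|\le Qe^{-\beta(\bar\gamma-1)r}$ on $(r_-,r_+)$, for some $\bar\gamma>0$. We claim that

$$\Big\|\int_{r_-}^{r_+}\mathbf 1_{r<r_\delta}\,g(\tau(r))\bar V(r)\,dr\Big\|_{(2)}\le Q\psi_T(\bar\gamma). \tag{14}$$

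The integral equals $\int g\Phi$, where $\Phi(\tau(r))=\bar V(r)/|\tau'(r)|$ on the range of integration and $\Phi=0$ elsewhere. By (12) and the substitution $v=e^{-\beta r}$, the norm and the total variation of $\Phi$ satisfy

$$\|\Phi\|_2^2\le Q\int_\delta^1v^{2\bar\gamma-4}dv=QT\psi_T(\bar\gamma)^2,\qquad \mathrm{TV}(\Phi)\le Q\Big(1+\int_\delta^1v^{\bar\gamma-3}dv\Big)\le Q\delta^{-s-1}\psi_T(\bar\gamma).$$

The last step is Cauchy–Schwarz. By Lemma 6.1(2), $|\int g^\circ\Phi|\le C\delta^{s+1}\mathrm{TV}(\Phi)$. So (14) follows from Lemma 6.1(1) and (7).

**Type (B).** Since $e_1\le e^{-\kappa\beta r}$, we may apply (14) to $\bar V=V$ with $\bar\gamma=\kappa+1$. If $k\le1$, then $\bar\gamma\ge\gamma$. If $k\ge2$, every curve has $\zeta>l\alpha$, so by (13) we may take $\bar\gamma=\gamma$ instead.

In either case $\bar\gamma>1$. By Lemma 6.1(3), the range $r\ge r_\delta$ contributes at most $Q\delta^{s+\bar\gamma-1}$. The total is at most $Q\psi_T(\gamma)$.

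**Type (C).** Here $\gamma=\kappa$. By Lemma 6.1(3), the range $r\ge r_\delta$ contributes at most $Q\delta^{s-1+\kappa}$. If $r_-<r_\delta$, we use $V(r_-)=0$ to write

$$\int_{r_-}^{r_\delta}g'(\tau)V\,dr=g(\tau(r_\delta))\frac{V(r_\delta)}{\tau'(r_\delta)}-\int_{r_-}^{r_\delta}g(\tau)\Big(\frac V{\tau'}\Big)'dr .$$

The first term has $L^2(\mathbb P)$ norm at most $Q\delta^{s+\kappa-1}$. By (12), the function $\bar V=(V/\tau')'$ satisfies the hypothesis of (14) with $\bar\gamma=\kappa$. This completes the proof. ∎

### 6.4 Proof of Theorem 4.2

Let $\mathbb P^T_\theta$ be the law of the observations.

**Lemma 6.3.** If $\theta$ and $\theta+(\mu,g)$ belong to $\Theta$, then, uniformly,
$$d_{TV}\big(\mathbb P^T_\theta,\mathbb P^T_{\theta+(\mu,g)}\big)\le C\sqrt T\,(|\mu|+\|g\|_1+\|g\|_2)+o(1).$$

By Le Cam's two-point bound [21, Chapter 2], it suffices to find two elements of $\Theta$ with $d_{TV}\le1/2$ whose targets differ by at least $c\psi_T(\gamma)$. Let $\theta_0=(\xi,h)$ be the exponential model in the statement. The functional $\mathcal L$ is computed under $\theta_0$.

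In Steps 1 to 3 we assume $\gamma\le3/2$, so that $k\in\{0,1\}$. Then $\varepsilon_T=o(\psi_T(\gamma))$; in the joint case we ensure this by taking $M$ large.

**Step 1: the singular part of $\mathcal L$.** Put $z_*=z-k\alpha\in(0,\alpha)$ and $t_*=h^{-1}(z_*)>0$. Let $\vartheta=(0,g)$, with $g$ supported in $\{t:|h(t)-z_*|\le\delta^{1/2}\}$.

If $k=0$, define $\mathcal L_s(g)=m\mathbb E^0L_1$. If $k=1$, let $\mathcal L_s(g)$ be the part of $m\mathbb E^0\widetilde L_5$ that contains $g(t)$. We claim that

$$|\mathcal L(0,g)-\mathcal L_s(g)|\le C\|g\|_2 . \tag{15}$$

Terms of type (A) are bounded by $C\|\vartheta\|_*\le C\|g\|_2$. An integral of type (B) is bounded by $Q\|g\|_2$ whenever $e^{\beta r}\le Q$ on the support of its integrand. This covers $L_2$.

It remains to consider the type (B) part of $\widetilde L_4$. On the support of its integrand, $H(r)=z-2z_*+o(1)$. For $k=0$ this number is negative, so the term vanishes. For $k=1$ it equals $2\alpha-z+o(1)\ge c$, so $e^{\beta r}\le Q$. This proves (15).

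In $\mathcal L_s$ we use the variables $v=h(t)$ and $w=H(r)$. On the support of the integrand, $h(r)\le w\le2\delta^{1/2}$. So $r$ is large, the constraint $t<r$ is automatic, and $\chi=1$ when $k=0$. Thus

$$\mathcal L_s(g)=\iint\varphi'(v+w)\,g(h^{-1}(v))\,J(v,w)\,dv\,dw\qquad(k=0),$$

$$\mathcal L_s(g)=\iint\varphi(\alpha+v+w)\,g(h^{-1}(v))\,J(v,w)\,dv\,dw\qquad(k=1).$$

Since $H(r)=H(0)e^{-\beta r}$, the function $J$ is explicit:

$$J(v,w)=w^{\kappa-1}\,\frac{m(\xi+\alpha w/v)}{\beta^2v}\ \mathbb E^0\Big[\bar U\,H(0)^{-\kappa}e^{(v+w-\alpha-H(0))/\beta}\Big].$$

Here $\bar U=U(t,r-t,\omega)$ if $k=0$, and $\bar U=U(0,t,r-t,\omega)(\xi+v+w)/(\alpha\beta)$ if $k=1$. We now use $H(0)\ge\alpha$, the regularity of $U$, (11) and Lemma 5.4(2). For $v$ near $z_*$ and small $w$, they give

$$J\ge cw^{\kappa-1},\qquad J+|\partial_vJ|\le Cw^{\kappa-1}. \tag{16}$$

Let $B\ge0$ be smooth, even, supported in $[-1,1]$ and nonincreasing on $[0,1]$, with $B(0)=1$. For $\delta\le\rho\le\delta^{1/2}$, put $g_\rho(t)=B((z_*-h(t))/\rho)$. Recall that $\varphi$ has integral one and is supported within $\eta$ of $z$, and that $\eta/\delta\to0$. By (16), after an integration by parts in $v$ when $k=0$,

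$$\mathcal L_s(g_\rho)=\int_0^\infty\rho^{-1}B'(w/\rho)\,J(z_*,w)\,dw+O(\rho^\kappa+\eta\rho^{\kappa-2})\qquad(k=0),$$

$$\mathcal L_s(g_\rho)=\int_0^\infty B(w/\rho)\,J(z_*,w)\,dw+O(\rho^{\kappa+1}+\eta\rho^{\kappa-1})\qquad(k=1).$$

Each integrand has constant sign. Therefore, uniformly in $\rho$,

$$(-1)^{k+1}\mathcal L_s(g_\rho)\ge c\rho^{\gamma-1}. \tag{17}$$

**Step 2: the alternative.** For a small fixed $\epsilon>0$, let $\theta_1=(\xi,h+g)$, where

$$g=\epsilon\,\delta^sg_\delta\quad\text{if }\gamma<\tfrac32,\qquad\qquad g=\frac{\epsilon}{\sqrt{T\log T}}\sum_{\rho=2^{-i}\in[\delta,\delta^{1/2}]}\rho^{-1/2}g_\rho\quad\text{if }\gamma=\tfrac32 .$$

We have $\|g_\rho\|_{C^s}\le C\rho^{-s}$ and $\int g_\rho g_{\rho'}\le C\min(\rho,\rho')$. In both cases it follows that

$$\|g\|_{C^s}\le C\epsilon,\qquad\sup|g|\le C\delta^s,\qquad\|g\|_1+\|g\|_2\le C\epsilon T^{-1/2}.$$

For small $\epsilon$, we thus have $\theta_1\in\Theta$ and $d_{TV}(\mathbb P^T_{\theta_0},\mathbb P^T_{\theta_1})\le1/2$. By (15) and (17), $|\mathcal L(0,g)|\ge c\epsilon\,\psi_T(\gamma)$.

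**Step 3: separation of the targets.** Changing $h$ also changes the law of $N$, and $\mathcal L$ does not account for this. We control this effect by studying the single statistic $\widehat\pi[\theta_1]$ under both laws. Let $\pi_i^*$ be the target under $\theta_i$. Proposition 3.1, Lemma 6.2 and Chebyshev's inequality give

$$\mathbb P_{\theta_1}\big(|\widehat\pi[\theta_1]-\pi_1^*|\le C\varepsilon_T\big)\ge0.9,\qquad\mathbb P_{\theta_0}\big(|\widehat\pi[\theta_1]-\pi_0^*-\mathcal L(0,g)|\le C\varepsilon_T\big)\ge0.9 .$$

Both events depend only on the observations. The first has $\mathbb P_{\theta_0}$-probability at least $0.4$, so the two events intersect. Hence

$$|\pi_1^*-\pi_0^*|\ge|\mathcal L(0,g)|-2C\varepsilon_T\ge c\,\psi_T(\gamma).$$

**Step 4: the marginal case with $\gamma>3/2$.** For $\nu$ near $1$, the parameter $(\nu\xi,\nu h(\nu\,\cdot))$ belongs to $\Theta$. It corresponds to a change of time scale, so its target is $\nu^{-1}\pi(y^*/\nu)$, where $\pi$ is the density under $\theta_0$.

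We show that this function of $\nu$ is not constant near $1$. Under $\theta_0$ the intensity is Markov, and its stationary equation is

$$\beta\big((y-\xi)\pi(y)\big)'=y\pi(y)-(y-\alpha)\pi(y-\alpha).$$

Suppose that $y\pi(y)$ is constant near $y^*$. Applying the equation $k$ times shows that $\pi$ is a rational function near $y^*-k\alpha\in(\xi,\xi+\alpha)$. On that interval, however, the equation gives $\pi(y)=C_0(y-\xi)^{\kappa-1}e^{(y-\xi)/\beta}$, and $C_0>0$ by (9). This is a contradiction.

Fix two values of $\nu$ with different targets. Divide the interval between them into $O(\sqrt T/\epsilon)$ steps of length at most $\epsilon T^{-1/2}$. Across one of these steps, the target changes by at least $c\epsilon T^{-1/2}$. For small $\epsilon$, Lemma 6.3 gives $d_{TV}\le1/2$ for its two endpoints. ∎

## 7 Proof of technical results

### 7.1 Proof of Lemma 5.1

Delete all clusters of duration greater than $R$. The probability that this changes $N$ on $[-T,2T]$ is at most $\xi\,\mathbb E[(3T+D)\mathbf 1_{D>R}]$, which is negligible. So each $F_j$ changes by a negligible amount.

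After the deletion, $F_j$ depends only on the clusters born in $[j-3R,j+2R]$ and on the increments of $W$ there. The sum therefore splits into $O(R)$ sums of independent variables, each variable being $\prec A$. The Marcinkiewicz–Zygmund inequality concludes. ∎

### 7.2 Proof of Lemma 5.3

Let $F$ be smooth and supported in $I-j\alpha$, with $j\ge0$. If $j>k$, then $F(S)=0$. Otherwise $c\le S\le C$ and $|S'|\ge c$ wherever $F(S)\ne0$.

Let $\bar U$ be any function with $|\bar U(r,\omega)|\le Q$ on that set. Then (9) and the substitution $\zeta=H(r)$ give

$$|\mathbb E[\bar UF(S)]|\le C\|F\|_1 . \tag{18}$$

This proves that $p_U$ is bounded on $I$ and on $I-\alpha$.

Next, integrate by parts in $r$ in (9), and apply (8) to the boundary term at $r=0$. This gives

$$\mathbb E[UF'(S)]=\mathbb E[U^\flat F(S)]+\mathbb E[U^\sharp F(\alpha+S)],$$

where

$$U^\flat=(\xi+S)\frac U{S'}-\partial_{u_1}\Big(\frac U{S'}\Big),\qquad U^\sharp(u)=-(\xi+S(u))\,\frac{U(0,u)}{S'(0,u)} .$$

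Take $F$ supported in $I$, and apply this identity $i\le3$ times to $\mathbb E[UF^{(i)}(S)]$. The result is a finite sum of terms $\mathbb E[\bar UF(j\alpha+S)]$.

Each $\bar U$ is a linear combination of derivatives of $U$ of order at most three in the first three gaps. These derivatives are evaluated at $(0,\dots,0,u)$, with $j\le3$ zeros, and the value of $S$ at that sequence lies in $I$. The coefficients involve at most four derivatives of $h$, and they are bounded by (3).

By shift invariance of $\mathbb P^0$, (18) applies to each term. Thus $|\mathbb E[UF^{(i)}(S)]|\le C\|F\|_1$, which is the claim. ∎

### 7.3 Proof of Lemma 5.4

Let $P_t$, $\mathcal A$ and $\mathcal X_t(x)$ be the semigroup, the generator and the flow of the diffusion without jumps. Let $\mathcal JF(x)=F(x+a(x))$. The diffusion has a continuous positive transition density $p_t$, so $q$ exists.

We work with smooth functions whose derivatives grow polynomially. For integers $j\ge0$, put

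$$\|F\|_{j,p}=\max_{i\le j}\sup_x\frac{|F^{(i)}(x)|}{(1+|x|)^p},\qquad\|F\|_{-j,p}=\inf\Big\{\sum_{i\le j}\|F_i\|_{0,p}:F=\sum_{i\le j}F_i^{(i)}\Big\}.$$

For all $j,j'\in\mathbb Z$, $p\ge0$ and $t_0>0$, we have

$$\|\mathcal JF\|_{j,p}+\sup_{t\ge0}\|P_tF\|_{j,p}+\|\mathcal AF\|_{j-2,p+1}+\sup_{t\ge t_0}\|P_tF\|_{j',p}\le C\|F\|_{j,p}. \tag{19}$$

The bounds for $\mathcal J$ and $\mathcal A$ follow from the chain and Leibniz rules.

For $t\le2$, the derivatives of $\mathcal X_t$ in $x$, and also $1/\mathcal X_t'$, have moments bounded uniformly in $x$. Moreover $F^{(i)}\circ\mathcal X_t=((\mathcal X'_t)^{-1}\partial_x)^i(F\circ\mathcal X_t)$. This gives the second bound in (19) for $t\le2$.

For $t_0\le t\le2$, Malliavin's integration by parts formula for uniformly elliptic diffusions [15] gives $\partial_x^{i'}P_t(F^{(i)})(x)=\mathbb E[F(\mathcal X_t(x))\mathcal H]$. The moments of the weight $\mathcal H$ are bounded uniformly in $x$, because $\sigma$, $1/\sigma$ and the derivatives of the coefficients are bounded. This gives the fourth bound for $t\le2$.

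For $t>2$, write $P_t=P_1P_{t-2}P_1$ and use $\sup_t\mathbb E(1+|\mathcal X_t(x)|)^p\le C(1+|x|)^p$. This proves (19).

Now choose $n\ge4$ such that $nh(1)>y^*+1$ throughout $\Theta$. On $\{S<y^*+1\}$ we have $t_n>1$, so one of $u_1,\dots,u_n$ exceeds $1/n$. Also,

$$\mathbb E[F(X_0)\mid u]=\int P_{u_n}\mathcal JP_{u_{n-1}}\cdots\mathcal JP_{u_1}F\,d\Pi,$$

where $\Pi$ is the conditional law of $X$ just after the $n$-th most recent jump. We take this formula as the definition when some gaps vanish. The law $\Pi$ depends only on $(u_{n+1},u_{n+2},\dots)$. By (5), its moments are bounded by $Q(u_5,u_6,\dots)$.

A derivative in a gap inserts one factor $\mathcal A$ in the product. For $F\in C_c^\infty$, we have $\|F^{(j)}\|_{-j-1,0}\le\|F\|_1$. We apply (19) to each factor, using the fourth bound at a gap longer than $1/n$. For every derivative $\partial_u$ of any order in $u_1,\dots,u_4$, we obtain

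$$|\partial_u\mathbb E[F^{(j)}(X_0)\mid u]|\le Q\|F\|_1 .$$

Hence $q$ is smooth in $(x,u_1,\dots,u_4)$, and $|\partial_u\partial_x^jq|\le Q$. This proves (1).

For (2), write $q(x\mid t,r-t,\omega)=\int p_t(x'+a(x'),x)\,\Pi'(dx')$, where $\Pi'$ is the conditional law of $X$ just before the last jump. By (5), its second moment is at most $Q$. So it gives mass at least $1/2$ to a compact set that depends only on $\omega$. Continuity and positivity of $p_t$ give the lower bound. A further jump at age $0$ only transports this density by the diffeomorphism $x\mapsto x+a(x)$. ∎

### 7.4 Proof of Lemma 6.1

We first show that, for every linear functional with $|\ell|\le\|\cdot\|_*$,

$$\|\ell(\widetilde\theta-\theta)\|_{(2)}\le CT^{-1/2}\qquad\text{and}\qquad\ell(\widetilde\theta-\theta)\prec T^{-1/2}. \tag{20}$$

*The Gram matrix.* We have $\dim\mathcal V\prec T^{1/7}$ and $|Z_t|\le CT^{1/14}(1+N([t-R,t)))$. Let $\Gamma=\mathbb E\widehat\Gamma$, which is the matrix of $\|\cdot\|_*^2$ on $\mathcal V$. By (7), its eigenvalues lie in $[c/R,CR]$.

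Lemma 5.1, applied to each entry, gives $\|\widehat\Gamma-\Gamma\|\prec T^{2/7-1/2}$. In particular $\|\widehat\Gamma\|\prec1$, and the event on which we set $\widetilde\theta=0$ has negligible probability. On that event, $|\ell(\widetilde\theta-\theta)|\le C$.

*The error decomposition.* Let $\theta_{\mathcal V}$ be the projection of $\theta$ on $\mathcal V$ for the norm $|\cdot|$. Since $h\in C^4$, we have $\Delta_t^{\theta-\theta_{\mathcal V}}\prec T^{-4/7}$. Outside the exceptional event, $\widetilde\theta-\theta_{\mathcal V}=\widehat\Gamma^{-1}(\mathcal M+\mathcal B)$, where

$$\mathcal M=\frac1{T-R}\int_R^TZ_t\,(dN_t-\lambda_tdt),\qquad\mathcal B=\frac1{T-R}\int_R^TZ_t\,\Delta_t^{\theta-\theta_{\mathcal V}}dt .$$

Cauchy–Schwarz and $\|\widehat\Gamma\|\prec1$ give $|\mathcal B|\prec T^{-4/7}$.

*The martingale.* For deterministic $\vartheta\in\mathcal V$, the isometry formula and (7) give $\|\langle\vartheta,\mathcal M\rangle\|_{(2)}\le C\|\vartheta\|_*T^{-1/2}$. We also have $\int_R^T(\Delta_t^\vartheta)^2\lambda_tdt\prec T|\vartheta|^2$ and $\sup_{[R,T]}|\Delta_t^\vartheta|\prec T^{1/14}|\vartheta|$. The Burkholder–Rosenthal inequality therefore gives $\langle\vartheta,\mathcal M\rangle\prec|\vartheta|T^{-1/2}$. In particular, $|\mathcal M|\prec T^{1/14-1/2}$.

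It follows that $|(\widehat\Gamma^{-1}-\Gamma^{-1})\mathcal M|\prec T^{-9/14}$ outside the exceptional event, and so

$$\ell(\widetilde\theta-\theta)-\ell(\Gamma^{-1}\mathcal M)\prec T^{-4/7}.$$

Finally, $\ell(\Gamma^{-1}\mathcal M)=\langle\vartheta_\ell,\mathcal M\rangle$, where $\vartheta_\ell$ represents $\ell$ on $(\mathcal V,\|\cdot\|_*)$ and $\|\vartheta_\ell\|_*\le1$. This proves (20).

*Smoothing.* Let $\mathcal K$ act on the second coordinate of a pair. It is bounded for $\|\cdot\|_*$, by (7) and the inequalities $\|\mathcal KF\|_2\le C\|F\|_2$ and $|\int\mathcal KF-\int F|\le C\delta^{1/2}\|F\|_2$. Since

$$\widehat\theta-\theta=\mathcal K(\widetilde\theta-\theta)+(0,g^\circ),$$

statement (1) follows from (20).

The operator $\mathcal K$ commutes with differentiation and with $\int_t^\infty$. Taylor's formula therefore gives (2), and also $|(g^\circ)^{(j)}(t)|\le C\delta^{s-j}e^{-\beta t}$ for $j=0,1$.

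Next, $|(\mathcal KF)^{(j)}(t)|\le C\delta^{-j-1/2}\|F\|_2$. So (20) gives (3), and also $g^{(j)}(t)\prec\delta^{s-j}$.

For (4), use $\sup_{[0,R]}|g|^p\le\int_0^R(|g|^p+p|g|^{p-1}|g'|)$ with $p$ large, together with $g=-h$ beyond $R$. This gives $\sup|g|\prec\delta^s$. Since $\mu+m\int g\prec T^{-1/2}$ by (20) and (2), we also get $\mu\prec\delta^s$. ∎

### 7.5 Proof of Lemma 6.2

Let $\Delta^R_t=\mu+\int_{[t-R,t)}g(t-u)\,dN_u$. Then $\widehat\pi[\theta+\vartheta]$ is the time average of $f(X_t)\varphi(S^R_t+\Delta^R_t)$ over $[R,T]$.

We have $\sup_{[R,T]}|\Delta_t^R|\prec T^{-4/9}$. So this supremum is at most $\eta$, except on an event of negligible probability whose contribution is negligible. By Taylor's formula,

$$|\varphi(S^R_t+\Delta^R_t)-\varphi(S^R_t)-\varphi'(S^R_t)\Delta^R_t|\le C\eta^{-3}(\Delta^R_t)^2\,\mathbf 1_{|S^R_t-z|\le2\eta}.$$

By (6), the time average of the right side is $\prec\eta^{-2}T^{-8/9}=T^{-5/9}$. The term of order zero gives $\widehat\pi$, up to a negligible error.

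Put $F_t=f(X^R_t)\varphi'(S_t^R)\mathbf 1_{[R,T]}(t)$. Up to a negligible error, the linear term equals $\mu A_0+\int_0^Rg(v)A(v)\,dv$, where

$$A_0=\frac1{T-R}\int F_t\,dt,\qquad A(v)=\frac1{T-R}\int F_{u+v}\,dN_u .$$

These variables do not involve $\vartheta$. By Lemma 5.1, they differ from their means by $\prec\|f\|_\infty\eta^{-2}T^{-1/2}$, uniformly in $v$. Replacing them by their means therefore costs

$$\prec\|f\|_\infty T^{1/3-1/2-4/9}=\|f\|_\infty T^{-11/18}.$$

The resulting expression is $\mathcal L(\vartheta)$ with $X,S,\Delta$ replaced by their truncations. It differs from $\mathcal L(\vartheta)$ by a negligible amount. ∎

### 7.6 Proof of Lemma 6.3

Define a modified system by deleting the clusters born before $-2T$ and starting $X$ from $0$ at time $-T$. With probability $1-o(1)$, the deletion does not change $N$ on $[-T,T]$.

On that event, condition on $N$. By (4) and (5), the original and modified diffusions are exponentially close on $[-1,0]$. This interval contains a jump-free interval of length $t\ge1/(1+N([-1,0]))$. Over it we use the gradient bound $|(P_tF)'|\le Ct^{-1/2}\|F\|_\infty$, valid for $t\le1$ [9]. It follows that the modification changes the law of the observations by $o(1)$ in total variation.

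In the modified system, the conditional law of $X$ given $N$ does not depend on the parameter. The process $N$ is a Hawkes process with empty history before $-2T$. Let $\lambda^0$ and $\lambda^1$ be its intensities for the two parameters, computed on the same path. Then the Kullback divergence is at most

$$\mathbb E_\theta\int_{-2T}^T\Big(\lambda^0_t\log\frac{\lambda^0_t}{\lambda^1_t}-\lambda^0_t+\lambda^1_t\Big)dt\le\mathbb E_\theta\int_{-2T}^T\frac{(\lambda^1_t-\lambda^0_t)^2}{\lambda^1_t}\,dt\le CT\,\|(|\mu|,|g|)\|_*^2 .$$

The last step uses $\lambda^1\ge\kappa/L$ and the fact that the modified process is contained in the stationary one. Pinsker's inequality and (7) conclude. ∎
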